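\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\calclayout

\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title[A sharp dichotomy for De Pierro's conjecture]{Smooth counterexamples and a sharp dichotomy for De Pierro's conjecture on under-relaxed cyclic projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
De Pierro conjectured that the limit cycles of under-relaxed cyclic projections approach a least squares solution as the relaxation parameter vanishes. Cominetti, Roshchina and Williamson gave a nonsmooth counterexample in $\R^3$. We show that the unique cycles of three convex bodies with $C^\infty$ boundary in $\R^d$ can follow any bounded continuous curve in $\R^{d-2}$. We then determine exactly which least squares solution sets and residuals force the conjecture to hold. In particular it is true in the plane, and the cluster sets of the limit cycles of compact systems are precisely the nonempty compact subsets of affine subspaces of codimension two. Finally, we construct three smooth bodies in $\R^3$ which remain a counterexample under almost all small independent translations.
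\end{abstract}

\maketitle

\section{Introduction}

Let $C_1,\dots,C_m\subseteq\R^d$, $m\ge2$, be a system of nonempty closed convex sets. When the sets have no common point, the usual substitute for their intersection is the least squares solution set
\[
S=\argmin_{u\in\R^d}\Phi(u),\qquad \Phi(u)=\frac12\sum_{i=1}^m\dist(u,C_i)^2 .
\]
Projecting onto the sets in cyclic order does not in general find a point of $S$. If one set is bounded the iterates approach a cycle \cite{GPR}, and for $m\geq3$ such cycles have no variational characterisation \cite{BCC12}. De Pierro \cite{DP} proposed to recover $S$ by shortening the steps.

Write $\Pi_C$ for the projection onto $C$, and recall that a point $w\in C$ equals $\Pi_C(u)$ exactly when
\begin{equation}\label{eq:proj}
\langle v-w,u-w\rangle\le0\qquad\forall v\in C.
\end{equation}
For $\eps\in(0,1]$, one sweep of the under-relaxed method is the nonexpansive map
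\[
R_\eps=\bigl(I+\eps(\Pi_{C_m}-I)\bigr)\circ\dots\circ\bigl(I+\eps(\Pi_{C_1}-I)\bigr).
\]
Its fixed points are the last entries of the \emph{$\eps$-cycles}, which are the tuples $(u_1,\dots,u_m)$ such that, with indices taken modulo $m$,
\begin{equation}\label{eq:cycle}
u_i=u_{i-1}+\eps(w_i-u_{i-1}),\qquad w_i=\Pi_{C_i}(u_{i-1}).
\end{equation}
As in \cite{CRW}, we call $(w_1,\dots,w_m)$ the \emph{support} of the cycle. If an $\eps$-cycle exists, then for every starting point $a$ the iterates $R_\eps^k a$ converge to a fixed point \cite{BR}. The corresponding \emph{limit cycle} is denoted by $\mathbf u^\eps(a)=(u_1^\eps(a),\dots,u_m^\eps(a))$, and the set of cluster points of $u_m^\eps(a)$ as $\eps\downarrow0$ by $\Omega(a)$.

\begin{example}\label{ex:discs}
Identify $\R^2$ with $\mathbb C$, put $\omega=e^{2\pi\ii/3}$, and let $B_k$ be the closed unit disc centred at $2\omega^k$, $k=1,2,3$. For the cylinders $C_k=B_k\times[-1,1]$ we have $S=\{0\}\times[-1,1]$. An orbit that starts at height $z\in[-1,1]$ keeps that height, and its limit cycle is an equilateral triangle which contracts to $(0,z)$ as $\eps\downarrow0$ (see \S\ref{sec:balls}). Meanwhile the support slides around the cylinders, so that each value of $\eps$ uses a different vertical line in $\partial C_3$.
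\end{example}

One may also decrease the parameter from one sweep to the next:\footnote{The parameter is kept constant within a sweep, since unequal parameters would give the sets unequal weights.}
\begin{equation}\label{eq:diag}
v_{k+1}=R_{\lambda_k}v_k,\qquad \lambda_k\in(0,1],\quad\lambda_k\to0,\quad\sum_k\lambda_k=\infty .
\end{equation}

\begin{conjecture}[De Pierro \cite{DP}]\label{conj}
If $S\ne\emptyset$, then $\eps$-cycles exist for all small $\eps$, and for every $a$ the cycles $\mathbf u^\eps(a)$ converge as $\eps\downarrow0$ to some $(\bar u,\dots,\bar u)$ with $\bar u\in S$. Moreover, every sequence \eqref{eq:diag} converges to a point of $S$.
\end{conjecture}

Convergence of the cycles is known for affine subspaces \cite{CEG}, and extends to Hilbert space under a regularity assumption \cite{BE}. Baillon, Combettes and Cominetti \cite{BCC14} obtained it for bounded families of cycles when $S$ is a singleton, and under a stability condition which covers consistent systems and pairs of sets. Cominetti, Roshchina and Williamson \cite[Theorem~1]{CRW} then disproved the conjecture. Their system in $\R^3$ consists of two segments and the closed convex hull of an infinite zig-zag inscribed in a cylinder, and its unique cycles oscillate along a segment. See \cite{CZ} for a survey.

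That example leaves open whether divergence can occur in the plane or for smooth sets, what forms it can take, and whether it survives a perturbation of the sets. We answer these questions. A \emph{smooth body} is a compact convex set with nonempty interior and $C^\infty$ boundary.

\begin{theorem}\label{thm:curve}
Let $d\ge3$ and let $\gamma:(0,1]\to\R^{d-2}$ be bounded and continuous. There are smooth bodies $C_1,C_2,C_3\subseteq\R^2\times\R^{d-2}$ which have exactly one $\eps$-cycle for each $\eps\in(0,1]$, and this cycle is
\[
u_k^\eps=(x_k^\eps,\gamma(\eps)),\qquad k=1,2,3,
\]
where the points $x_k^\eps$ do not depend on $\gamma$ and tend to $0$ as $\eps\downarrow0$.
\end{theorem}

The choice $d=3$, $\gamma(\eps)=\sin(1/\eps)$ gives the theorem of \cite{CRW} with smooth bodies.

To delimit the phenomenon, recall that the \emph{residuals} $g_i=\Pi_{C_i}(u)-u$ are the same for all $u\in S$, add up to zero, and are orthogonal to $S-S$ (see \S\ref{sec:reduction}). When $S\neq\emptyset$ we call $(S;g_1,\dots,g_m)$ the \emph{least squares data} of the system. Any nonempty closed convex set $S$ and any vectors $g_i\perp S-S$ with zero sum occur in this way, for instance for $C_i=S+g_i$.

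\begin{theorem}\label{thm:dichotomy}
Let $(S;g_1,\dots,g_m)$ be least squares data in $\R^d$. Conjecture~\ref{conj} holds for every system of closed convex sets with these data if and only if at least one of the following is true:
\begin{itemize}
\item[(a)] $S$ is an affine subspace, possibly a point;
\item[(b)] $\dim S\ge d-1$;
\item[(c)] all the $g_i$ are zero;
\item[(d)] all the $g_i$ are nonzero and they span a line.
\end{itemize}
Suppose that none of these is true and that $S$ is compact. Then for every nonempty compact $K\subseteq S$ there is a system of smooth bodies with the given data such that $\Omega(a)=K$ for all $a\in K$. If $K$ is connected, the system can be chosen with a unique $\eps$-cycle for all small $\eps$, so that $\Omega(a)=K$ for all $a\in\R^d$.
\end{theorem}

\begin{corollary}\label{cor}
Conjecture~\ref{conj} is true for any number of closed convex sets in $\R^2$. For $d\ge2$, the sets $\Omega(a)$ arising from systems of compact convex sets in $\R^d$ are exactly the nonempty compact sets that lie in an affine subspace of dimension $d-2$. Those arising from such systems with a unique $\eps$-cycle for all small $\eps$ are exactly the connected ones among them.
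\end{corollary}

The last theorem shows that small random translations of the sets need not restore convergence, although Baire generic translations and random rotations always do.

\begin{theorem}\label{thm:robust}
\leavevmode
\begin{itemize}
\item[(i)] There are smooth bodies $C_1,C_2,C_3\subseteq\R^3$ and $\rho>0$ such that, for Lebesgue almost every $t=(t_1,t_2,t_3)\in(\R^3)^3$ with $\|t\|<\rho$, the limit cycles of the system $(C_k+t_k)$ diverge as $\eps\downarrow0$ for every starting point.
\item[(ii)] For any system of compact convex sets in $\R^d$ there is a residual set of $t\in(\R^d)^m$ for which the limit cycles of $(C_i+t_i)$ converge to a least squares solution for every starting point.
\item[(iii)] For any system of compact convex sets in $\R^d$, Conjecture~\ref{conj} holds for $(Q_iC_i)$ for Haar almost every $(Q_1,\dots,Q_m)\in SO(d)^m$.
\end{itemize}
\end{theorem}

The idea of controlling the height of a lower-dimensional cycle by a set inscribed in a cylinder is due to \cite{CRW}. In \S\ref{sec:bodies} we show that a smooth body can touch a cylinder along any compact set with convex fibres. In \S\ref{sec:reduction} the cycles of such bodies are reduced to cycles of balls, which are analysed in \S\ref{sec:balls}. The convergence results are in \S\ref{sec:stable}, and the three theorems are proved in \S\S\ref{sec:proof1}--\ref{sec:proof3}.

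\section{The smooth bodies}\label{sec:bodies}

Let $X$ and $Y$ be Euclidean spaces. We call $z$ the \emph{height} of $(x,z)\in X\times Y$, and write $C(x)=\{z\,|\,(x,z)\in C\}$ for the fibres of a set $C\subseteq X\times Y$. The closed ball with centre $p$ and radius $r>0$ is denoted by $B(p,r)$.

Azagra and Ferrera \cite{AF} represent a closed convex set as the zero set of a smooth convex function by summing functions that vanish on half-spaces. We use the same device with regions bounded by paraboloids. This allows nonconvex zero sets, and the resulting loss of convexity is absorbed by the curvature of the ball.

\begin{proposition}\label{prop:body}
Let $B=B(p,r)\subseteq X$, and let $Z\subseteq\partial B\times Y$ be a nonempty compact set whose fibres are convex or empty. There is a smooth body $C\subseteq B\times Y$ such that $C\cap(\partial B\times Y)=Z$.
\end{proposition}

\begin{proof}
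The set $Z'=Z\cup\{(p,0)\}$ is also compact with convex or empty fibres. Given $(x_0,z_0)\notin Z'$, choose an affine function $\ell$ on $Y$ which is positive at $z_0$ and negative on $Z'(x_0)$; take $\ell=1$ if this fibre is empty. The compact set $\{(x,z)\in Z'\,|\,\ell(z)\ge0\}$ does not meet $\{x_0\}\times Y$. Hence, for large $\kappa>0$, the function
\[
q(x,z)=\ell(z)-\kappa\|x-x_0\|^2
\]
is nonpositive on $Z'$ and positive at $(x_0,z_0)$. By the Lindel\"of property there is a sequence $q_n$ of such functions, with constants $\kappa_n$, for which the open sets $\{q_n>0\}$ cover the complement of $Z'$.

Let $\psi(s)=0$ for $s\le0$ and $\psi(s)=\int_0^se^{-1/\sigma}d\sigma$ for $s>0$. This function is $C^\infty$, with $0\le\psi'\le1$ and $\psi''\ge0$. Choose $c_n>0$ so small that $c_n\kappa_n\le2^{-n}$ and that all derivatives of $c_n\,\psi\circ q_n$ of orders $0,\dots,n$ are bounded by $2^{-n}$ on $B(0,n)\subseteq X\times Y$. Then $h=\sum_{n\ge1}c_n\,\psi\circ q_n$ is a nonnegative $C^\infty$ function whose zero set is $Z'$.

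If $P_X$ is the orthogonal projection onto $X$, the Hessian of $\psi\circ q_n+\kappa_n\|x-p\|^2$ is
\[
\psi''(q_n)\nabla q_n\nabla q_n^{\top}+2\kappa_n\bigl(1-\psi'(q_n)\bigr)P_X\succeq0 .
\]
Since $\sum c_n\kappa_n\le1$, it follows that $f(x,z)=\|x-p\|^2+h(x,z)$ is convex.

Put $C=\{f\le r^2\}$. This closed convex set lies in $B\times Y$, and a point of $\partial B\times Y$ belongs to it exactly when $h$ vanishes there. Because $f(p,0)=0<r^2$, the interior of $C$ is nonempty and $\nabla f\ne0$ on $\{f=r^2\}$, so $\partial C$ is $C^\infty$. Finally, a recession direction of $C$ must lie in $\{0\}\times Y$, and it must be zero because some fibre over $\partial B$ is nonempty and compact. Thus $C$ is bounded.
\end{proof}

In particular, if $Z=\partial B\times H$ with $H$ compact and convex, then $C\supseteq B\times H$.

\section{Reduction to balls}\label{sec:reduction}

We begin with some standard facts about an arbitrary system. The maps $N_i=I-\Pi_{C_i}$ satisfy $\nabla\Phi=\sum_iN_i$ and, by \eqref{eq:proj},
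\begin{equation}\label{eq:firm}
\|N_iu-N_iu'\|^2\le\langle N_iu-N_iu',u-u'\rangle .
\end{equation}
For $u,u'\in S$ the right-hand sides add up to zero, so the residuals at $u$ and $u'$ agree. Applying \eqref{eq:proj} to the points $u+g_i,\,u'+g_i\in C_i$ in both orders gives $g_i\perp u-u'$. Similarly, for two $\eps$-cycles \eqref{eq:firm} yields
\[
\|u_i-u_i'\|^2\le\|u_{i-1}-u_{i-1}'\|^2-\eps(2-\eps)\|N_iu_{i-1}-N_iu'_{i-1}\|^2,
\]
and summing around the cycle we obtain
\begin{equation}\label{eq:steps}
w_i-u_{i-1}=w_i'-u_{i-1}'\qquad\text{for all }i.
\end{equation}
Solving \eqref{eq:cycle} for the cycle in terms of its support gives
\begin{equation}\label{eq:mean}
u_i=\frac{\sum_{k=0}^{m-1}(1-\eps)^kw_{i-k}}{\sum_{k=0}^{m-1}(1-\eps)^k}.
\end{equation}

Suppose that the sets are compact and let $D=\co\bigcup_iC_i$. Then $\eps$-cycles exist, by Brouwer's theorem applied to $R_\eps:D\to D$. They all lie in $D$ by \eqref{eq:mean}, so their diameters are $O(\eps)$. Passing to the limit in $\sum_iN_iu_{i-1}=0$ shows that their cluster points as $\eps\downarrow0$ belong to $S$. Also $S\subseteq D$, as each point of $S$ is the mean of its projections.

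The next result plays the role of \cite[Propositions~1 and~2]{CRW}.

\begin{proposition}\label{prop:lift}
Let $B_1,\dots,B_m\subseteq X$ be balls with empty intersection.
\begin{itemize}
\item[(i)] The balls have a unique least squares solution $x^0$ and, for each $\eps\in(0,1]$, a unique $\eps$-cycle $(x_i^\eps)$. Denote its support by $(w_i^\eps)$ and put $w_i^0=\Pi_{B_i}(x^0)$. Then $x_i^\eps\to x^0$ and $w_i^\eps\to w_i^0$ as $\eps\downarrow0$.
\item[(ii)] Let $C_i\subseteq B_i\times Y$ be closed and convex, and put $W^\eps=\bigcap_iC_i(w_i^\eps)$. If $\eps>0$ and $W^\eps\ne\emptyset$, the $\eps$-cycles of $(C_i)$ are exactly the tuples
\[
\bigl((x_1^\eps,z),\dots,(x_m^\eps,z)\bigr),\qquad z\in W^\eps .
\]
If $W^0\ne\emptyset$, then $(C_i)$ has $S=\{x^0\}\times W^0$ and $g_i=(w_i^0-x^0,0)$.
\end{itemize}
\end{proposition}

\begin{proof}
We first prove (ii), starting from any $\eps$-cycle $(x_i)$ of the balls, with support $(w_i)$. Let $z\in W=\bigcap_iC_i(w_i)$. The point $(w_i,z)$ is the projection of $(x_{i-1},z)$ onto $B_i\times Y$ and belongs to $C_i$, so it is also the projection onto $C_i$. Hence the points $(x_i,z)$ form an $\eps$-cycle.

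By \eqref{eq:steps}, any other $\eps$-cycle is a translate of this one. It therefore has points $(x_i+h,z')$ and support $(w_i+h,z')$ for some $h\in X$ and $z'\in Y$. As the balls have no common point, $n=w_j-x_{j-1}$ is nonzero for some $j$. Testing \eqref{eq:proj} for the second cycle with $(w_j,z)\in C_j$ gives $\langle h,n\rangle\le0$. But $w_j$ is the only minimiser of $\langle\cdot,n\rangle$ on $B_j$, and $w_j+h\in B_j$. Thus $h=0$ and $z'\in W$.

The same argument, with all $x_i$ equal to a least squares solution of the balls and with the equality of residuals in place of \eqref{eq:steps}, proves the assertion about $S$. Taking $Y=\{0\}$ and $C_i=B_i$ gives the uniqueness in (i). The convergence follows because $x^0$ is the only possible cluster point.
\end{proof}

\section{Cycles of balls}\label{sec:balls}

To prescribe the heights separately for each $\eps$, we need a support point which never returns to an earlier position. For the discs of Example~\ref{ex:discs} this can be checked explicitly. They are disjoint, and $x^0=0$ because the points $\Pi_{B_k}(0)=\omega^k$ add up to zero.

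\begin{proposition}\label{prop:discs}
For the discs of Example~\ref{ex:discs} we have $w_3^\eps=2-e^{\ii\theta(\eps)}$, where $\theta:[0,1]\to[0,\pi/3)$ is continuous and strictly increasing, $\theta(0)=0$ and $\theta'(0)=1/(4\sqrt3)$.
\end{proposition}

\begin{proof}
For $\theta\in(0,\pi/3)$ put
\[
s=2\cos\theta-1+2\sqrt3\sin\theta>0,\qquad \eps=\frac{4\sqrt3\sin\theta}{s}.
\]
Then $1/\eps=\frac12+\frac{2\cos\theta-1}{4\sqrt3\sin\theta}$ decreases strictly from $+\infty$ to $\frac12$, and the inverse function $\theta(\eps)$ has the stated properties. The point
\[
\xi=2-(1+s)e^{\ii\theta}=-2(\sqrt3+\ii)\sin\theta\,e^{\ii\theta}
\]
projects onto $B_3$ at $w=2-e^{\ii\theta}$. Since $(\omega-1)(\sqrt3+\ii)=-2\sqrt3$, we have
\[
\omega\xi-\xi=4\sqrt3\sin\theta\,e^{\ii\theta}=\eps se^{\ii\theta}=\eps(w-\xi).
\]
So the relaxed projection onto $B_3$ sends $\xi$ to $\omega\xi$. Multiplication by $\omega$ permutes the discs cyclically, and therefore $(\omega^2\xi,\xi,\omega\xi)$ is the $\eps$-cycle.
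\end{proof}

For general residuals we replace the computation by a qualitative argument.

\begin{proposition}\label{prop:moving}
Let $\dim X\ge2$, and let $g_1,\dots,g_m\in X$ have zero sum and satisfy neither {\rm(c)} nor {\rm(d)}. There are balls $B_1,\dots,B_m\subseteq X$ with empty intersection and least squares data $(\{0\};g_1,\dots,g_m)$, an index $j$ and a number $\eps_0\in(0,1]$ such that $\eps\mapsto w_j^\eps$ is a continuous injection of $[0,\eps_0]$ into $\partial B_j$.
\end{proposition}

\begin{proof}
There are two cases. In the first, the $g_i$ span a space of dimension at least two. In the second, they span a line $L$ and $g_j=0$ for some $j$.

Put $B_i=B(2g_i,\|g_i\|)$ whenever $g_i\ne0$, and call these balls \emph{distant}. In the second case put $B_j=B(p,1)$, where $p$ is a unit vector orthogonal to $L$. Let all remaining balls be $B(0,1)$. Then $\Pi_{B_i}(0)=g_i$ for every $i$, so $0$ is a least squares solution. Some residual is nonzero, so the intersection is empty and Proposition~\ref{prop:lift} applies. For small $\eps$ the cycle is close to $0$. It then lies outside the distant balls, and the steps towards the balls $B(0,1)$ are trivial.

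The maps $\eps\mapsto x_i^\eps,w_i^\eps$ are semialgebraic by the Tarski--Seidenberg theorem. By the monotonicity theorem \cite[Chapters~2 and~3]{vdD}, on some interval $(0,\eps_0]$ each of their coordinates is continuous and either constant or strictly monotone. In view of the continuity at $0$, it suffices to find $j$ such that $w_j^\eps$ lies in $\partial B_j$ for small $\eps$ and is not constant near $0$.

We shall use the following observation.
\begin{itemize}
\item[$(*)$] For all but finitely many $\eps$, an $\eps$-cycle of the distant balls alone whose support consists of the points $g_i$ does not pass through $0$.
\end{itemize}
Indeed, each numerator in \eqref{eq:mean} is then a nonzero polynomial in $1-\eps$.

\emph{First case.} Suppose that $w_i^\eps$ is constant near $0$, and so equal to $g_i$, for every distant ball. Deleting the trivial steps leaves a cycle as in $(*)$. A point that projects onto $B_i$ at $g_i$ lies on the line $\R g_i$, so both ends of the step towards $B_i$ lie on this line. Two consecutive distant balls have nonparallel residuals, and the point of the cycle between the corresponding steps must be $0$. This contradicts $(*)$. Hence some distant ball provides the index $j$.

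\emph{Second case.} Let $P$ be the orthogonal projection onto $L^\perp$. For $i\ne j$ the ball $B_i$ is centred on $L$. A step from $x$ towards $B_i$ therefore multiplies $Px$ by a factor in $(0,1]$, and the factor is less than $1$ if $x\notin B_i$.

By semialgebraicity, the inclusion $x_{j-1}^\eps\in B_j$ either holds for all small $\eps$ or fails for all small $\eps$. Suppose that it holds. Then step $j$ is trivial, and since the product of the other factors is less than $1$, the cycle lies in $L$. Points of $L$ near $0$ project onto a distant ball $B_i$ at $g_i$, so deleting the trivial steps again leaves a cycle as in $(*)$. It passes through $x_{j-1}^\eps\in B_j\cap L=\{0\}$, a contradiction.

Thus $x_{j-1}^\eps\notin B_j$ and $w_j^\eps\in\partial B_j$ for small $\eps$. If $w_j^\eps=0$, then $x_{j-1}^\eps=-sp$ with $s>0$, and step $j$ multiplies $Px_{j-1}^\eps\ne0$ by $1-\eps$. No other step increases $\|Px\|$, so the cycle cannot close. Hence $w_j^\eps\ne0=w_j^0$ for small $\eps>0$, as required.
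\end{proof}

\section{Stable least squares solutions}\label{sec:stable}

In this section the sets are closed and convex, possibly unbounded, and $S\ne\emptyset$. We use the following criterion of Baillon, Combettes and Cominetti \cite[Theorem~3.4]{BCC14}: \emph{if $\Fix R_\eps\neq\emptyset$ for small $\eps$ and}
\begin{equation}\label{eq:BCC}
\lim_{\eps\downarrow0}\dist(y,\Fix R_\eps)=0\qquad\forall y\in S,
\end{equation}
\emph{then for each $a$ all the points $u_i^\eps(a)$ converge to the same point of $S$.} Their statement also assumes strong convergence of the gradient flow of $\Phi$, which is automatic in $\R^d$ by \cite{Bruck}.

To treat \eqref{eq:diag} as well, call $y\in S$ \emph{stable} if for every $r>0$ there is $\eta\in(0,1]$ such that
\[
\|R_{\eps_n}\cdots R_{\eps_1}y-y\|\le r\qquad\text{for all }n\text{ and all }\eps_1,\dots,\eps_n\in(0,\eta].
\]
Since the sweeps are nonexpansive, the stable points form a closed set.

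The maps $N_i$ are Lipschitz, so $R_\eps u=u-\eps\nabla\Phi(u)+O(\eps^2)$ uniformly on bounded sets. By convexity of $\Phi$, for each $y\in S$ and each bounded set there is therefore $M>0$ such that, for $u$ in that set,
\begin{equation}\label{eq:descent}
\|R_\eps u-y\|^2\le\|u-y\|^2-2\eps\bigl(\Phi(u)-\min\Phi\bigr)+M\eps^2 .
\end{equation}

\begin{proposition}\label{prop:stable}
If every point of $S$ is stable, then Conjecture~\ref{conj} holds for the system.
\end{proposition}

\begin{proof}
Fix $y\in S$ and $r>0$, and take $\eta$ as above. For $\eps\le\eta$ the orbit $R_\eps^ky$ stays in $B(y,r)$. The strongly convex function $u\mapsto\limsup_k\|R_\eps^ky-u\|^2$ is not increased by $R_\eps$, so its unique minimiser is a fixed point. The orbit therefore converges to a fixed point, which lies in $B(y,r)$. This proves \eqref{eq:BCC}, and with it the assertion about cycles.

Now consider \eqref{eq:diag}. If $n$ is so large that $\lambda_k\le\eta$ for $k\ge n$, comparison with the orbit that starts from $y$ at time $n$ gives
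\begin{equation}\label{eq:compare}
\|v_k-y\|\le\|v_n-y\|+r\qquad(k\ge n).
\end{equation}
Thus $(v_k)$ is bounded. If $\liminf\Phi(v_k)>\min\Phi$, then \eqref{eq:descent} and the conditions on $\lambda_k$ would force $\|v_k-y\|^2\to-\infty$. So $(v_k)$ has a cluster point in $S$. Applying \eqref{eq:compare} with this cluster point as $y$, and with $r$ arbitrarily small, shows that the whole sequence converges to it.
\end{proof}

\begin{proposition}\label{prop:slice}
Let $y\in S$, and let $A$ be an affine subspace with $A\cap S=\{y\}$. If $\Pi_{C_i}(u)\in A$ for all $i$ and all $u\in A$ near $y$, then $y$ is stable.
\end{proposition}

\begin{proof}
Take $r>0$ so small that the hypothesis holds on $A\cap B(y,2r)$. We show that $R_\eps$ maps $A\cap B(y,r)$ into itself for all small $\eps$. For such $\eps$, a sweep from any $u\in A\cap B(y,r)$ stays within distance $r/2$ of $u$, and hence stays in $A$. This settles the case $\|u-y\|\le r/2$. On the compact set $\{u\in A\,|\,r/2\le\|u-y\|\le r\}$ we have $\Phi-\min\Phi\ge c$ for some $c>0$. There \eqref{eq:descent} gives $\|R_\eps u-y\|\le\|u-y\|$ as soon as $\eps\le2c/M$.
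\end{proof}

\section{Proof of Theorem~\ref{thm:curve}}\label{sec:proof1}

Take the discs of Example~\ref{ex:discs}, and let $H\subseteq\R^{d-2}$ be the closed convex hull of the range of $\gamma$. Put $Z_k=\partial B_k\times H$ for $k=1,2$, and
\[
Z_3=\{(w_3^\eps,\gamma(\eps))\,|\,0<\eps\le1\}\cup(\{w_3^0\}\times H).
\]
By Proposition~\ref{prop:discs}, the set $Z_3$ is compact and each of its fibres is empty, a point, or $H$. Let $C_1,C_2,C_3$ be the smooth bodies given by Proposition~\ref{prop:body}. For $k=1,2$ we have
\[
C_3(w_3^\eps)=\{\gamma(\eps)\}\subseteq H\subseteq C_k(w_k^\eps).
\]
Hence $W^\eps=\{\gamma(\eps)\}$ for all $\eps\in(0,1]$, and Proposition~\ref{prop:lift} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:dichotomy}}\label{sec:proof2}

\subsection*{Sufficiency}
By Proposition~\ref{prop:stable} it is enough to show that each $y\in S$ is stable. We do this by finding a subspace $A$ as in Proposition~\ref{prop:slice}.

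In case (a), write $S=y+L$ with $L$ linear. The closed convex set $C_i$ contains $y+g_i+L$, so $C_i+L=C_i$ and $\Pi_{C_i}(u)-u\perp L$ for all $u$. Take $A=y+L^\perp$. In case (c), take $A=\{y\}$.

In case (d), let $e$ be a unit vector spanning the same line as the residuals, and take $A=y+\R e$. This line meets $S$ only at $y$ because $e\perp S-S$, and \eqref{eq:proj} gives
\begin{equation}\label{eq:line}
\Pi_{C_i}(y+se)=y+g_i\in A\qquad\text{for }|s|<\|g_i\| .
\end{equation}

In case (b) we may assume that (c) fails. Then $\dim S=d-1$, and all residuals are multiples of a unit normal $e$ to the affine hull of $S$. Since the stable points form a closed set, we may also assume that $y$ is in the relative interior of $S$. Take $A=y+\R e$. The sets with $g_i\ne0$ are covered by \eqref{eq:line}. If $g_i=0$, then $S\subseteq C_i$ and there are two possibilities. If some $v\in C_i$ has $\langle v-y,e\rangle>0$, then $y+se\in\co(S\cup\{v\})\subseteq C_i$ for small $s>0$, so this point is its own projection. Otherwise $\Pi_{C_i}(y+se)=y$ for all $s>0$, by \eqref{eq:proj}. The same reasoning applies to $-e$, so the projections of points of $A$ near $y$ lie in $A$.

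\subsection*{Necessity}
Suppose that (a)--(d) all fail. After a translation, $0\in S$. Let $Y$ be the span of $S$ and $X=Y^\perp$. Then $\dim X\ge2$, $g_i\in X$, and $S=\{0\}\times H$ with $H\ne Y$. Take the balls $B_i$, the index $j$ and $\eps_0$ from Proposition~\ref{prop:moving}, and put $\eps_n=\eps_0/n$ for $n\ge1$.

There is a nonzero linear function $\ell$ on $Y$ which is bounded above on $H$. As $H$ contains $0$ and spans $Y$, there are $z',z''\in H$ with $\ell(z')<\ell(z'')$. Consider the compact set $E=\{w_j^0\}\cup\{w_j^{\eps_n}\,|\,n\ge1\}$ and define
\[
C_j=\overline{\co}\bigl((E\times H)\cup(B_j\times\{z'\})\bigr),\qquad C_i=B_i\times H\quad(i\ne j).
\]
Every $W^\eps$ contains $z'$, and $W^0=W^{\eps_n}=H$. By Proposition~\ref{prop:lift} the system has the given data. For $a=(0,z)\in S$, the point $(x_m^{\eps_n},z)$ is fixed by $R_{\eps_n}$, so nonexpansiveness gives
\begin{equation}\label{eq:anchor}
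\|u_m^{\eps_n}(a)-a\|\le2\|x_m^{\eps_n}\|\to0 .
\end{equation}

Now let $\eps\in(0,\eps_0)$ differ from all the $\eps_n$, so that $w=w_j^\eps\notin E$, and let $p$ be the centre of $B_j$. The function $x\mapsto\langle w-x,w-p\rangle$ is nonnegative on $B_j$ and has a positive minimum on $E$. For large $M$, the inequality
\[
\ell(z)-\ell(z')\le M\langle w-x,w-p\rangle
\]
therefore holds on $E\times H$ and on $B_j\times\{z'\}$, and hence on $C_j$. Setting $x=w$ shows that $\ell\le\ell(z')$ on $W^\eps$. Together with \eqref{eq:anchor}, this proves that the limit cycles for the starting point $(0,z'')$ diverge.

\subsection*{Prescribed cluster sets}
Keep the same balls, suppose that $H$ is compact, and write $K=\{0\}\times K'$. Let $\Gamma$ be a set-valued map from $[0,\eps_0]$ to $H$ with closed graph, nonempty convex values and $\Gamma(0)=H$. By Proposition~\ref{prop:moving}, we may apply Proposition~\ref{prop:body} to
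\[
Z_j=\{(w_j^\eps,z)\,|\,0\le\eps\le\eps_0,\ z\in\Gamma(\eps)\},\qquad Z_i=\partial B_i\times H\quad(i\ne j).
\]
The resulting smooth bodies have $W^\eps=\Gamma(\eps)$ on $[0,\eps_0]$. By Proposition~\ref{prop:lift} they have the given data, and $\Gamma(\eps)$ is the set of heights of their $\eps$-cycles. It remains to choose $\Gamma$.

For general $K$, take a sequence $z_n\in K'$ whose set of cluster points is $K'$. Put $\Gamma(\eps_n)=H$, and $\Gamma(\eps)=\{z_n\}$ for $\eps_{n+1}<\eps<\eps_n$. The estimate \eqref{eq:anchor} is again valid, so $\Omega(a)=K\cup\{a\}$ for $a\in S$. In particular $\Omega(a)=K$ for $a\in K$.

If $K$ is connected, fix $z_*\in K'$. For each $n$, connectedness provides a finite chain of points of $K'$ from $z_*$ back to $z_*$, with steps shorter than $1/n$, which contains a $1/n$-net of $K'$. Let $\gamma$ run through the corresponding polygon on $[\eps_{n+1},\eps_n]$. This defines a continuous curve $\gamma:(0,\eps_0]\to H$ whose cluster set at $0$ is $K'$. With $\Gamma(\eps)=\{\gamma(\eps)\}$ for $\eps>0$, the cycles are unique for $\eps\le\eps_0$ and $\Omega(a)=K$ for every $a$.\qed

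\begin{proof}[Proof of Corollary~\ref{cor}]
In the plane, a nonempty $S$ satisfies (a) or (b). For a compact system in $\R^d$, the set $\Omega(a)$ is a nonempty compact subset of $S$. Either $\dim S\le d-2$, or $\Omega(a)$ is a point by (b). If the cycles are unique for small $\eps$, then $\eps\mapsto u_m^\eps$ is bounded with closed graph on some $(0,\eps_0]$, and so is continuous. Its cluster set is then a decreasing intersection of compact connected sets, and is connected.

Conversely, a singleton $K$ is realised by $C_i=K$. For any other $K$ as in the statement, apply Theorem~\ref{thm:dichotomy} to $S=\co K$ and to three vectors with zero sum that span a plane orthogonal to $S-S$.
\end{proof}

\section{Proof of Theorem~\ref{thm:robust}}\label{sec:proof3}

\subsection*{Proof of (i)}
We first construct heights that oscillate near almost every point of the circle $\mathbb T=\R/2\pi\mathbb Z$. Let $F_1,F_2,\dots\subseteq\mathbb T$ be nonempty closed nowhere dense sets whose union $F$ has full measure, for instance Cantor sets with measures tending to $2\pi$. Put
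\[
\Gamma_n(\theta)=\begin{cases}\{\sin(1/\dist(\theta,F_n))\},&\theta\notin F_n,\\ [-1,1],&\theta\in F_n,\end{cases}
\qquad\Gamma(\theta)=\sum_{n\ge1}4^{-n}\Gamma_n(\theta).
\]
The values of $\Gamma$ are nonempty subintervals of $[-\frac13,\frac13]$. Each $\Gamma_n$ has closed graph, and a diagonal argument shows that $\Gamma$ does too.

We claim that for each $\theta_0\in F$ there are $\alpha<\beta$ such that every open arc with endpoint $\theta_0$ contains points $\theta^-$ and $\theta^+$ with
\begin{equation}\label{eq:osc}
\max\Gamma(\theta^-)\le\alpha<\beta\le\min\Gamma(\theta^+).
\end{equation}
Let $n$ be the least index with $\theta_0\in F_n$, and put $\delta=4^{-n}/3$. Near $\theta_0$ the sum of the first $n-1$ terms is single-valued and continuous, so it stays within $\delta$ of its value $c$ at $\theta_0$. The terms after the $n$th contribute at most $\delta$ in absolute value. As $F_n$ is nowhere dense, $\dist(\cdot,F_n)$ takes all sufficiently small positive values on any open arc with endpoint $\theta_0$. The $n$th term thus takes both values $\{-3\delta\}$ and $\{3\delta\}$ on any such arc. This proves the claim with $\alpha=c-\delta$ and $\beta=c+\delta$.

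Let $C_1,C_2,C_3$ be given by Proposition~\ref{prop:body} for the discs of Example~\ref{ex:discs} and
\[
Z_k=\partial B_k\times[-1,1]\quad(k=1,2),\qquad Z_3=\{(2-e^{\ii\theta},z)\,|\,\theta\in\mathbb T,\ z\in\Gamma(\theta)\}.
\]
Write $t_k=(b_k,\tau_k)\in\R^2\times\R$ and $b=(b_1,b_2,b_3)$. To follow the cycles of the translated discs, define
\[
G(x,\eps,b)=\sum_{k=1}^3\bigl(\Pi_{B_k+b_k}(x_{k-1})-x_{k-1}\bigr),
\]
where $x_0=x$ and $x_k=x_{k-1}+\eps(\Pi_{B_k+b_k}(x_{k-1})-x_{k-1})$. This map is smooth near $(0,0,0)$, for $\eps$ of either sign. Its zeros in $x$ are the fixed points of the sweep when $\eps>0$, and the least squares solutions when $\eps=0$. At the origin $G=0$, and $D_xG=\sum_kD\Pi_{B_k}(0)-3I$ is invertible because $\|D\Pi_{B_k}(0)\|=\frac12$. By the implicit function theorem, for small $\eps\ge0$ and small $b$ the third support point is
\[
b_3+2-e^{\ii\Theta(\eps,b)},
\]
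where $\Theta$ is smooth near the origin and $\Theta(0,0)=0$.

Proposition~\ref{prop:discs} gives $\partial_\eps\Theta(0,0)>0$. The translations $b_k=2\omega^k(e^{\ii\varphi}-1)$ rotate the three discs about $0$ by the angle $\varphi$, and for them $\Theta(0,b)=\varphi$. Hence $\nabla_b\Theta(0,0)\ne0$. Choose $\rho\in(0,\frac13]$ so small that for $\|b\|<\rho$ the translated discs are disjoint, $\partial_\eps\Theta(0,b)>0$ and $\nabla_b\Theta(0,b)\ne0$. The preimage of a null set under a submersion is null, so $\theta_0=\Theta(0,b)$ belongs to $F$ for almost every $t$ with $\|t\|<\rho$.

Fix such a $t$. For all $\theta$ and $k=1,2$ we have
\[
\Gamma(\theta)+\tau_3\subseteq[-\tfrac23,\tfrac23]\subseteq[-1,1]+\tau_k .
\]
By Proposition~\ref{prop:lift}, the heights of the $\eps$-cycles of $(C_k+t_k)$ form the set $\Gamma(\Theta(\eps,b))+\tau_3$ for small $\eps$. As $\eps$ ranges over any small interval $(0,\eta)$, the angle $\Theta(\eps,b)$ covers an open arc with endpoint $\theta_0$. By \eqref{eq:osc} there are arbitrarily small $\eps$ for which all cycles have height at most $\alpha+\tau_3$, and arbitrarily small $\eps$ for which all have height at least $\beta+\tau_3$. So no selection of cycles converges.

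\subsection*{Proof of (ii)}
Let $S(t)$ be the least squares solution set of $(C_i+t_i)$. This map has nonempty compact values and closed graph, and is locally bounded, so it is upper semicontinuous. By Fort's theorem \cite{Fort}, an upper semicontinuous map between Euclidean spaces with nonempty compact values is lower semicontinuous at each point of a residual set. Let $t$ be such a point.

Take an $\eps$-cycle $(u_i)$ of $(C_i+t_i)$ and put $s_i=u_{i-1}-u_m$, so that $s=(s_1,\dots,s_m)=O(\eps)$. For every $u$,
\[
\Pi_{C_i+t_i-s_i}(u)-u=\Pi_{C_i+t_i}(u+s_i)-(u+s_i).
\]
At $u=u_m$ these vectors add up to zero, so $u_m\in S(t-s)$ and they are the residuals of $(C_i+t_i-s_i)$. They consequently take the same values at every $u\in S(t-s)$. This means that the translate of $(u_i)$ by $u-u_m$ is again an $\eps$-cycle of $(C_i+t_i)$. Hence $S(t-s)\subseteq\Fix R_\eps$, where $R_\eps$ is the sweep for $(C_i+t_i)$. Lower semicontinuity at $t$ now gives \eqref{eq:BCC}.

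\subsection*{Proof of (iii)}
We use a standard envelope argument. For $Q\in SO(d)^m$ let $\Phi_Q$ be the objective of $(Q_iC_i)$ and let $V(Q)=\min\Phi_Q$. All minimisers lie in a fixed ball, so $V$ is Lipschitz. By Rademacher's theorem it is differentiable at almost every $Q$. Fix such a $Q$, and let $(S;g_1,\dots,g_m)$ be the data of $(Q_iC_i)$.

For $u\in S$, the function $Q'\mapsto\Phi_{Q'}(u)-V(Q')$ is nonnegative and vanishes at $Q$. Differentiate it along the curve that replaces $Q_i$ by $e^{sJ}Q_i$, where $J$ is skew-symmetric. Since
\[
\frac{d}{ds}\Big|_{s=0}\,\frac12\dist(e^{-sJ}u,Q_iC_i)^2=\langle g_i,Ju\rangle,
\]
the number $\langle g_i,Ju\rangle$ equals the derivative of $V$ along this curve, and is independent of $u\in S$. Given $h\in S-S$, take $J=g_ih^\top-hg_i^\top$. As $g_i\perp h$, we obtain
\[
0=\langle g_i,Jh\rangle=\|g_i\|^2\|h\|^2 .
\]
So either $S$ is a point or all residuals vanish, and Theorem~\ref{thm:dichotomy} applies.\qed

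\begin{remark}
For a counterexample, the dimension three, the number of sets three and the regularity $C^\infty$ are all optimal, and Theorem~\ref{thm:curve} attains them simultaneously. The plane is covered by Corollary~\ref{cor}. Two sets have $g_1=-g_2$ and so satisfy (c) or (d), in agreement with \cite{BCC14}. Finally, a real analytic boundary of a compact convex body contains no segment. Since $S+g_i\subseteq\partial C_i$ whenever $g_i\ne0$, a system of such bodies satisfies (a) or (c).
\end{remark}

\begin{remark}
If the curve $\gamma$ in Theorem~\ref{thm:curve} has no limit at $0$, then the second assertion of Conjecture~\ref{conj} fails for the same smooth bodies. The argument is that of \cite{CRW}: take parameters tending to $0$ along which $\gamma$ diverges, and use the $n$th of them for enough sweeps to add at least $1$ to $\sum\lambda_k$ and to bring $v_k$ within $1/n$ of the corresponding fixed point.
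\end{remark}

\end{document}
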